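# Learning Noisy Halfspaces with One Hidden Layer and a Convex Loss: Worst-Case Time-Accuracy Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Birnbaum and Shalev-Shwartz showed that a kernel predictor with loss at most $(1+\alpha)L^*_\gamma+\epsilon$ can be learned in time $\mathrm{poly}(1/\gamma,1/\epsilon)\exp(\tilde O(1/(\alpha\gamma)))$, where $L^*_\gamma$ is the optimal $\gamma$-margin error rate. They asked for hardness results. We prove such results from worst-case assumptions, for learners that may choose their features after seeing the data.

With $k=\gamma^{-1/400}$, it is NP-hard to distinguish distributions with $L^*_\gamma\le 1/k$ from distributions on which every bounded function of $k$ linear forms has correlation at most $2^{-k}$ with the label. Consider any algorithm that returns a one-hidden-layer network or a dot-product kernel predictor with hinge loss at most $(1+k/8)L^*_\gamma+1/4$. Under the randomized Exponential Time Hypothesis (ETH), its runtime and the weight of its output cannot both be $2^{o(k)}$. For constant $\alpha$ and polynomial weight, the same hypothesis rules out runtime $\exp(\gamma^{-2+\nu})$ for every $\nu>0$, and the exponent 2 is optimal.

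For the zero-one loss we prove NP-hardness of a polynomial approximation ratio against arbitrary functions of $k$ linear forms, or of $\gamma^{-1+\nu}$ halfspaces. The main reduction does not use the PCP theorem. We do not prove hardness for unrestricted improper learners.

## 1 Introduction

Support Vector Machines, boosting with halfspaces, and two-layer neural networks follow a common plan. They combine simple nonlinear features of the input and make a convex loss of the combination small. In this paper we ask how much label noise this plan can tolerate when the features are chosen by an arbitrary algorithm.

Let $\mathcal D$ be a distribution over pairs $(x,y)$, where $x$ lies in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. The error rate of a classifier $h$ is $L_{01}(h)=\mathbb P[h(x)\ne y]$, and the optimal margin error rate is $L^*_\gamma=\inf_{\|w\|=1}\mathbb P[y\langle w,x\rangle\le\gamma]$. Given i.i.d. examples, a learner should find $h$ with

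$$L_{01}(h)\le(1+\alpha)L^*_\gamma+\epsilon. \tag{1}$$

The usual route to Equation (1) is to take the sign of a real-valued predictor $F$ whose hinge loss, $L_{\rm hinge}(F)=\mathbb E\max\{0,1-yF(x)\}$, satisfies

$$L_{\rm hinge}(F)\le(1+\alpha)L^*_\gamma+\epsilon. \tag{2}$$

Linear predictors give $\alpha=1/\gamma$ in polynomial time. Birnbaum and Shalev-Shwartz [2012], building on Shalev-Shwartz et al. [2011], used a kernel to obtain every $\alpha\ge5$ in time $\mathrm{poly}(1/\gamma,1/\epsilon)\exp(\tilde O(1/(\alpha\gamma)))$. Their proof goes through the hinge loss. They left open whether this curve can be improved, and whether hardness can be established.

Daniely et al. [2014] showed that, in polynomial time, no kernel fixed in advance improves on the ratio $1/\gamma$ by more than a polylogarithmic factor. Their argument is information-theoretic, and no such argument can handle learned features. Indeed, the single feature $\mathrm{sign}\langle w,x\rangle$, for an optimal $w$, has hinge loss at most $2L^*_\gamma$. Any obstacle to learning features must be computational.

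Our main contribution is to prove that this obstacle exists. We show that, even when $L^*_\gamma$ is polynomially small in $\gamma$, it is NP-hard to find a low-dimensional projection of $x$ that carries more than an exponentially small amount of information about $y$. Because the correlation is so small, the conclusion survives summing exponentially many features. It therefore applies to networks of any width, provided that their output weights are not too large.

This gives two lower bounds on the time-accuracy curve under the randomized ETH. First, the cost of achieving Equation (2) with one hidden layer remains exponential in a power of $1/\gamma$ until $\alpha$ is itself a power of $1/\gamma$. Second, for constant $\alpha$ and polynomial weight, a hidden layer does not improve the exponent of the $\exp(\tilde O(1/\gamma^2))$-time search for a single halfspace. Section 4 gives consequences for online learning and malicious noise.

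The restrictions matter. For wide networks our bounds concern convex losses, and they do not exclude a network with small zero-one error and large hinge loss. Our zero-one bounds allow any depth but limit the first layer.

### 1.1 Additional related work

Hardness of proper learning goes back to Arora et al. [1997] and Ben-David and Simon [2000]. Guruswami and Raghavendra [2009] and Feldman et al. [2009] showed that even weak proper learning is hard. The latter rule out advantage $2^{-\Omega(\sqrt{\log d})}$ by a quasi-polynomial reduction. Hardness is also known for polynomial threshold functions of constant degree [Bhattacharyya et al., 2018] and for functions of a constant number of halfspaces [Ghoshal and Saket, 2021]. We obtain exponentially small advantage against polynomially many linear forms.

The closest work in the margin setting is Diakonikolas et al. [2019]. For proper learners they proved a runtime lower bound of $\exp(\gamma^{-2+o(1)})$ at constant $\alpha$, under the randomized ETH. They also proved hardness of a ratio $\gamma^{-c}$, assuming NP $\ne$ RP and the Sliding Scale Conjecture. We extend both statements to the predictors above, and we do not need that conjecture.

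For unrestricted improper learners, Daniely [2016] and Tiegel [2023] derived hardness of subpolynomial ratios from assumptions on random constraint satisfaction and on lattices. There are known barriers to basing unrestricted hardness on NP-hardness [Applebaum et al., 2008].

We borrow several techniques.

- Adding random combinations of linear equations to an example, together with a small shift that carries the label, is an idea of Guruswami and Raghavendra [2009] and Feldman et al. [2009].
- Cancelling low moments with a little label noise is dual to the polynomial inequalities used by Daniely et al. [2014].
- Claim 8 is the compression argument of Calafiore and Campi [2006].
- Our polynomial encoding of satisfiability is a square span program [Danezis et al., 2014].
- The idea that short lists of Reed–Solomon symbols can replace the PCP theorem appears in the polynomial-factor hardness of the closest vector problem [OpenAI, 2026].

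We need a gap over the reals that survives inverse-polynomial perturbations. We obtain it from a polynomial gap for the minimum-color path problem (Lemma 9). See Hassin et al. [2007] for earlier hardness results on that problem.

## 2 Main Results

A *unit of order $r$* is a function $x\mapsto h(U^\top x)$, where $U$ is a real matrix with at most $r$ columns and $h$ is any measurable function with values in $[-1,1]$. A *shallow predictor of order $r$ and weight $\Lambda$* is a function of one of two forms:

- $F=\sum_j a_jh_j$, where the $h_j$ are units of order $r$ and $\sum_j|a_j|\le\Lambda$;
- an element of the RKHS of a kernel $K(x,x')=\kappa(\langle x,x'\rangle)$ with $\|F\|_K\sup_x\sqrt{K(x,x)}\le\Lambda$.

The units and the kernel may depend on the data. Order one already includes weighted sums of halfspaces, two-layer networks with activations bounded on the ball, and the predictors of Birnbaum and Shalev-Shwartz.

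We call $\mathcal D$ *$k$-opaque* if $|\mathbb E[y\,h(U^\top x)]|\le2^{-k}$ for every unit of order $k$.

We reduce from NAE-3SAT, in which each clause must contain a true literal and a false literal. The *size* of a formula is its number of variables plus its number of clauses. This problem is NP-complete. Under the randomized ETH it has no randomized algorithm with runtime $2^{o(\text{size})}$, by the sparsification lemma [Impagliazzo et al., 2001] and the standard linear reduction from 3SAT.

**Theorem 1** *There is a constant $k_0$ for which the following holds. Given an NAE-3SAT formula of size $M$ and an integer $k\ge\max\{M,k_0\}$, let $\gamma=k^{-400}$. In deterministic time $\mathrm{poly}(k)$ one can construct an efficient sampler for a distribution $\mathcal D$ in dimension $d\le1/\gamma$ such that:*

1. *if the formula is satisfiable, then $L^*_\gamma\le1/k$;*
2. *otherwise, $\mathcal D$ is $k$-opaque.*

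A learner is given $\gamma$, must always return a predictor of the stated form, and must meet its guarantee with probability $0.9$ on every distribution. Its runtime includes the time to evaluate its output on a fresh example.[1] Its *cost* is the maximum of its runtime and the weight of its output.

**Corollary 2** *Let $k=\gamma^{-1/400}$, $\alpha=k/8$ and $\epsilon=1/4$. Consider a learner for dimensions $d\le1/\gamma$ that returns either*

- *(a) a classifier that depends on at most $k$ linear forms and satisfies Equation (1), or*
- *(b) a shallow predictor of order $k$ that satisfies Equation (2).*

*Its cost cannot be $\mathrm{poly}(1/\gamma)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized ETH its cost cannot be $2^{o(k)}$.*

We have not optimized the constant 400. For smaller ratios and weights we can determine the exact exponent of the runtime.

**Theorem 3** *Assume the randomized ETH. There is a constant $b>0$ such that the following holds for every fixed $\nu\in(0,1)$, with $r=2^{\log^b(1/\gamma)}$. No learner with runtime $\mathrm{poly}(d)\exp(\gamma^{-2+\nu})$ returns a shallow predictor of order $r$ and weight $2^r$ that satisfies Equation (2) with $\alpha=r$ and $\epsilon=1/4$. The same holds for Equation (1) and classifiers that depend on at most $r$ linear forms.*

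The proper learner of Diakonikolas et al. [2019] has error $1.01L^*_\gamma+\epsilon$ and runtime $\mathrm{poly}(d/\epsilon)\exp(\tilde O(\gamma^{-2}))$. Its output has order one and weight one, and its hinge loss is twice its error rate. So the exponent 2 in Theorem 3 is optimal. Some bound on the weight is also necessary, since the kernel method runs in time $\exp(\tilde O(1/\gamma))$.

Our last theorem allows a much wider first layer under the zero-one loss, provided that this layer consists of threshold gates.

**Theorem 4** *In the setting of Theorem 1, let $1\le s\le2^k$ be an integer and put $\gamma=k^{-400}/s$. In time $\mathrm{poly}(k)$ one can construct a sampler in dimension at most $k^{400}$ such that $L^*_\gamma\le1/k$ if the formula is satisfiable. Otherwise, every Boolean function of $s$ affine halfspaces has error rate at least $1/2-1/k$.*

*Consequently, for every $\nu\in(0,1)$ there is $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner that returns a function of $\gamma^{-1+\nu}$ affine halfspaces satisfies Equation (1) with $\alpha=\gamma^{-c}$ and $\epsilon=1/4$.*

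## 3 Proofs

Our examples have the form $yZ\mu+e$, up to scaling. The scalar $Z$ is usually small and positive, but its low odd moments vanish. Gaussian noise in the direction $\mu$ therefore erases the label almost completely. The vector $e$ is a random mask. A satisfying assignment gives a direction that the mask usually misses. If there is no such assignment, the mask adds enough noise to every fixed low-dimensional projection.

**Definition 5** *A* mask system *is a vector $\mu\in\mathbb R^d$ with $\|\mu\|\le1$, together with a finitely supported random $d\times d$ matrix $B$ with $\|B\|_F\le1$. For parameters $W,\theta,\rho,G$, the system is*

- complete *if some $w$ satisfies $\langle w,\mu\rangle=1$, $\|w\|\le W$ and $\mathbb P[B^\top w\ne0]\le\rho$;*
- sound *if every $u$ with $\langle u,\mu\rangle=1$ satisfies $\mathbb P[\|B^\top u\|>\theta]\ge G\rho$.*

Section 3.1 turns mask systems into distributions, and Section 3.2 supplies the combinatorial gap. The remaining subsections prove the results of Section 2.

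### 3.1 From masks to distributions

**Lemma 6** *Let $k\ge10$ and $1\le s\le 2^k$ be integers. Suppose that $0<\theta\le1$, $0<\rho\le1/3$ and $12k^2\ln(1/\rho)\le G\le1/\rho$. Put $\gamma_0=\theta\rho/(16k^3W)$. From a mask system one can construct distributions $\mathcal D$ and $\mathcal D'$ such that:*

1. *if the system is complete, then $L^*_{\gamma_0}\le1/k$ under $\mathcal D$, and $L^*_{\gamma_0/s}\le1/k$ under $\mathcal D'$;*
2. *if the system is sound, then $\mathcal D$ is $k$-opaque, and under $\mathcal D'$ every Boolean function of $s$ affine halfspaces has error rate at least $1/2-1/k$.*

*Both distributions can be sampled in time polynomial in $k$, $1/\rho$ and the description length of the system and its parameters.*

The proof rests on two claims. The first constructs the scalar part of the example.

**Claim 7** *There is a finitely supported random variable $T\in[-1,1]$ with $\mathbb P[T=1/(8k^3)]\ge1-1/(4k)$ such that, for an independent standard Gaussian $g$, the laws of $T+g$ and $-T+g$ are within total variation distance $e^{-k}$.*

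**Proof** Let $\xi=1/(8k^2)$. Write an odd polynomial of degree at most $2k-1$ as $f(z)=z\tilde f(z^2)$, and interpolate $\tilde f$ at $1,4,\dots,k^2$. This gives

$$f(\xi)=\sum_{j=1}^kc_jf(j),\qquad c_j=\frac\xi j\prod_{i\le k,\ i\ne j}\frac{\xi^2-i^2}{j^2-i^2}.$$

The coefficients are small:

$$|c_j|\le\frac\xi j\prod_{i\ne j}\frac{i^2}{|j^2-i^2|}=\frac\xi j\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2\xi.$$

Hence $S=\sum_j|c_j|\le1/(4k)$. Let $kT$ equal $\xi$ with probability $1/(1+S)$, and equal $-\mathrm{sign}(c_j)j$ with probability $|c_j|/(1+S)$. Then $\mathbb E T^j=0$ for every odd $j<2k$.

The density of $N(t,1)$ relative to $N(0,1)$ is $\sum_jt^j\mathrm{He}_j/j!$. Here the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $N(0,1)$ and have squared norms $j!$. The relative densities of $T+g$ and $-T+g$ therefore differ by a function whose squared $L_2$ norm is at most $4\sum_{j>2k}1/j!\le4/(2k)!$. The total variation distance is at most $1/\sqrt{(2k)!}\le e^{-k}$. ∎

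Let $p=\lfloor1/(4k\rho)\rfloor\ge1$, and let $B_1,\dots,B_p$ be independent copies of $B$. The second claim passes from single directions to subspaces.

**Claim 8** *Suppose the system is sound, and fix a subspace $S$ of dimension at most $k$. With probability at least $1-e^{-k}$,*

$$\sum_{j=1}^p\|B_j^\top u\|^2\ge\theta^2\langle u,\mu\rangle^2\qquad\text{for all }u\in S. \tag{3}$$

**Proof** Let $E=\{u\in S:\langle u,\mu\rangle=1\}$. If $E$ is empty there is nothing to prove. Otherwise $E$ is an affine space of dimension at most $k-1$. The sets $C_j=\{u\in E:\|B_j^\top u\|\le\theta\}$ are closed and convex. If Equation (3) fails, they have a common point. Let $u^*$ be the common point of minimum norm.

The sets $C_1,\dots,C_p$ and $O=\{u\in E:\|u\|<\|u^*\|\}$ have empty intersection. By Helly's theorem, some subfamily of at most $k$ of them does too, and this subfamily must include $O$. Thus, for some $I\subseteq[p]$ with $|I|\le k-1$, the point $u^*$ is the unique minimum-norm point $u_I$ of $E\cap\bigcap_{j\in I}C_j$.

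For fixed $I$, the point $u_I$, when it exists, depends only on $(B_j)_{j\in I}$. By soundness, it lies in all the remaining sets with probability at most $(1-G\rho)^{p+1-k}$. There are at most $(p+1)^{k-1}\le\rho^{-k}$ choices of $I$. Since $\rho(p+1)\ge1/(4k)$ and $G\rho\le1$, the failure probability is at most

$$\exp\Big(k\ln(1/\rho)-\frac G{4k}+k\Big)\le e^{-k}.\qquad∎$$

**Proof of Lemma 6** Draw independently a uniform label $y$, the matrices $B_j$, standard Gaussian vectors $g_j\in\mathbb R^d$, and a scalar $Z$. For $\mathcal D$ take $Z=\theta T$. For $\mathcal D'$ take the constant $Z=\theta/(ks)$. Set

$$e=\sum_{j=1}^pB_jg_j,\qquad \tilde x=\rho\,(yZ\mu+e),\qquad x=\frac{\tilde x}{\max\{1,\|\tilde x\|\}}.$$

Given the matrices, $\|e\|$ is a $\sqrt p$-Lipschitz function of the Gaussians and has mean at most $\sqrt p$. By Gaussian concentration, except with probability $e^{-k}$ we have $\|e\|\le\sqrt p(1+\sqrt{2k})\le4pk-1$. On this event $x=\tilde x$ for both values of $y$, because $4pk\rho\le1$.

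*Completeness.* The probability that $B_j^\top w\ne0$ for some $j$ is at most $p\rho\le1/(4k)$. So under $\mathcal D$, except with probability $1/(2k)+e^{-k}\le1/k$,

$$\frac{y\langle w,x\rangle}{\|w\|}\ge\frac{\rho\theta}{8k^3W}>\gamma_0.$$

Under $\mathcal D'$ the same argument gives margin at least $\rho\theta/(ksW)>\gamma_0/s$.

*Soundness for $\mathcal D$.* Fix a unit $h(U^\top x)$ of order $k$. Condition on matrices for which Equation (3) holds on the column space of $U$. Then $U^\top e$ is a centered Gaussian vector whose covariance dominates $\theta^2(U^\top\mu)(U^\top\mu)^\top$. It therefore has the law of $\theta gU^\top\mu+e'$, where $g$ is a standard Gaussian and $e'$ is an independent Gaussian vector. Given $y$, the vector $U^\top\tilde x$ has the law of

$$\rho\big(\theta(yT+g)U^\top\mu+e'\big).$$

By Claim 7, the conditional correlation of $h(U^\top\tilde x)$ with $y$ is at most $e^{-k}$ in absolute value. Failure of Equation (3) contributes at most $e^{-k}$, and replacing $\tilde x$ by $x$ contributes at most $2e^{-k}$. The total is $4e^{-k}\le2^{-k}$.

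*Soundness for $\mathcal D'$.* Consider the two points $\rho(e\pm Z\mu)$. An affine halfspace with normal $u$ can separate them only if $\langle u,\mu\rangle\ne0$, so normalize $\langle u,\mu\rangle=1$. Separation then requires $\langle u,e\rangle$ to lie in a fixed interval of length $2Z$.

By Claim 8, except with probability $e^{-k}$ over the matrices, $\langle u,e\rangle$ is Gaussian with variance at least $\theta^2$. Separation thus has probability at most $1/(ks)+e^{-k}$. A function of $s$ halfspaces can have correlation with $y$ only through masks on which it gives different answers to the two labels. Its correlation is therefore at most $1/k+(s+1)e^{-k}\le2/k$, and its error rate is at least $1/2-1/k$. ∎

### 3.2 A polynomial gap for colored paths

We consider undirected multigraphs with a source and a target, in which every edge carries a set of colors. A path *uses* all the colors on its edges.

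**Lemma 9** *Let an NAE-3SAT formula have $n$ variables and size $M\ge2$, and let $G\ge1$ be an integer. Put $m=n+M-1$ and $t=Gm$, and let $q\ge3072\,t^4M$ be prime. In time $\mathrm{poly}(q)$ one can construct a graph with $mq^7$ edges and $mq^4$ colors such that:*

1. *if the formula is satisfiable, some source–target path has $mq^2$ edges and uses $mq$ colors;*
2. *otherwise, every source–target path uses more than $Gmq$ colors.*

**Proof** *Encoding.* Work over $\mathbb F=\mathbb F_q$. Associate $M$ affine forms in $\sigma\in\mathbb F^n$ with the formula. For each variable take $\sigma_i$. For each clause take the sum of its three literals minus one, writing a negated literal as $1-\sigma_i$. All these forms lie in $\{0,1\}$ exactly when $\sigma$ is a satisfying Boolean assignment.

By interpolation, choose polynomials $A_0,\dots,A_n$ of degree less than $M$ such that the $j$th form equals $A_0(j)+\sum_i\sigma_iA_i(j)$. Let $H(X)=\prod_{j=1}^M(X-j)$. Put $P_0=(A_0,0)$, and let $V_1,\dots,V_m$ be the pairs

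$$(A_1,0),\dots,(A_n,0),\ (0,1),(0,X),\dots,(0,X^{M-2}).$$

Let $\mathcal P=P_0+\mathrm{span}(V_1,\dots,V_m)$. The formula is satisfiable if and only if some $(A,R)\in\mathcal P$ satisfies

$$A^2-A=HR. \tag{4}$$

Two distinct members of $\mathcal P$ agree at fewer than $M$ points. A member that violates Equation (4) satisfies it at fewer than $2M$ points.

*The graph.* The colors are the tuples $(i,\lambda,a,b)\in[m]\times\mathbb F\times\mathbb F^2\times\mathbb F$. For every ordered pair $(\lambda,\lambda')\in\mathbb F^2$ we build a gadget with nodes $(i,a,a')\in\{0,\dots,m\}\times\mathbb F^2\times\mathbb F^2$. For all $i\ge1$ and all $a,a',b$, it has an edge

$$(i-1,a,a')\ \text{ to }\ \big(i,\ a+bV_i(\lambda),\ a'+bV_i(\lambda')\big),$$

with colors $(i,\lambda,a,b)$ and $(i,\lambda',a',b)$.

The entrance of the gadget is $(0,P_0(\lambda),P_0(\lambda'))$. Its exit is obtained by merging all nodes $(m,a,a')$ for which $a=(a_1,a_2)$ satisfies $a_1^2-a_1=H(\lambda)a_2$. Join the $q^2$ gadgets in series, identifying each exit with the next entrance. The source is the first entrance and the target is the last exit.

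*Satisfiable formulas.* Let $P_0+\sum_ib_iV_i$ satisfy Equation (4). In every gadget, follow the edges with labels $b_1,\dots,b_m$. The resulting path uses exactly one color for each pair $(i,\lambda)$.

*Unsatisfiable formulas.* Fix a set $\mathcal C$ of at most $tq$ colors. Let $\mathcal C_\lambda$ consist of its members with second coordinate $\lambda$, so that $\mathbb E_\lambda|\mathcal C_\lambda|\le t$. We find a gadget that cannot be crossed using only colors from $\mathcal C$.

Define an auxiliary graph, used only in the analysis, with nodes $(i,P)\in\{0,\dots,m\}\times\mathcal P$. Its edge $(i,P,b)$ has tail $(i-1,P)$ and head $(i,P+bV_i)$. The *$\lambda$-color* of this edge is $(i,\lambda,P(\lambda),b)$, and the edge is *active at $\lambda$* if this color belongs to $\mathcal C$.

Call an edge *popular* if it is active at a fraction at least $1/(8t)$ of the points $\lambda$. Call a node popular if it is $(0,P_0)$ or an endpoint of a popular edge. Put $J=16t^2$, so that $q\ge12J^2M$.

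First, there are fewer than $J$ popular edges. Otherwise, fix $J$ of them. The number of these that are active at $\lambda$ is at most $|\mathcal C_\lambda|$ plus the number of pairs with the same $\lambda$-color. Two distinct edges have the same $\lambda$-color for fewer than $M$ values of $\lambda$. Averaging over $\lambda$ gives the contradiction

$$2t=\frac J{8t}\le t+\frac{J^2M}{2q}<2t.$$

In particular, there are at most $2J$ popular nodes.

Call $\lambda$ *good* if both of the following hold:

- distinct popular nodes $(i,P)$ and $(i,P')$ in the same layer have $P(\lambda)\ne P'(\lambda)$;
- no popular node $(m,P)$ satisfies Equation (4) at $\lambda$.

Since the formula is unsatisfiable, the number of points that are not good is at most $2J^2M+4JM\le3J^2M\le q/4$.

Suppose $\lambda$ is good. A $\lambda$-color specifies the layer and label of an edge, and the values at $\lambda$ of its tail and head. It is therefore the color of at most one edge with a popular tail, and of at most one edge with a popular head. So at most $2|\mathcal C_\lambda|$ edges that touch popular nodes are active at $\lambda$.

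Now draw $\lambda,\lambda'$ independently. Each unpopular edge is active at $\lambda'$ with probability less than $1/(8t)$. Hence the probability that $\lambda$ is good and some unpopular edge touching a popular node is active at both points is at most $2t/(8t)=1/4$. We can therefore fix a pair $(\lambda,\lambda')$ such that $\lambda$ is good and

> every edge that touches a popular node and is active at both $\lambda$ and $\lambda'$ is popular.

Suppose a path crosses the gadget of this pair using only colors from $\mathcal C$, and stop it when it first reaches the exit. Lift it to a walk in the auxiliary graph starting at $(0,P_0)$. A forward step into layer $i$ with label $b$ adds $bV_i$, and a backward step out of layer $i$ subtracts $bV_i$. Evaluating the lifted walk at $\lambda$ and $\lambda'$ recovers the path, so each lifted edge is active at both points.

By induction, all nodes of the lifted walk are popular. Its last node lies in layer $m$ and satisfies Equation (4) at $\lambda$, which contradicts the goodness of $\lambda$. Every source–target path crosses every gadget, so none has all its colors in $\mathcal C$. ∎

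### 3.3 Proof of Theorem 1

Apply Lemma 9 with $G=k^3$ and the smallest admissible prime $q$. Since $M\le k$ and $m\le2k$, Bertrand's postulate gives $q\le(2k)^{17}$. Attach a new source to the old one by an uncolored edge $e_0$, directed away from the new source. Orient the other edges arbitrarily.

Index the coordinates of $\mathbb R^d$ by edges, so that $d=mq^7+1\le q^8$. Let $\Pi$ be the orthogonal projector onto the space of *flows*. These are the real vectors, with entries of either sign, that obey conservation at all nodes other than the source and target. The matrix $\Pi$ is rational and can be computed in polynomial time. For a color $\chi$, let $D_\chi$ be the diagonal zero-one matrix that selects the edges carrying $\chi$. Define

$$\mu=\Pi\mathbf 1_{e_0},\qquad B=\Pi D_\chi/d\quad\text{for a uniformly random color }\chi.$$

Then $\|\mu\|\le1$ and $\|B\|_F\le1$. We take $W=q^2$, $\theta=q^{-17}$ and $\rho=q^{-3}$.

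If the formula is satisfiable, let $w$ be the unit flow along the path from Lemma 9. Then $\langle w,\mu\rangle=1$ and $\|w\|^2=mq^2+1\le W^2$. Moreover, $B^\top w\ne0$ only if the path uses $\chi$, which has probability $mq/(mq^4)=\rho$. The system is complete.

If the formula is unsatisfiable, let $\langle u,\mu\rangle=1$. Then $\Pi u$ is a flow of value one, so every source–target cut contains an edge on which its absolute value is at least $1/d$. These edges therefore contain a source–target path. By Lemma 9, this path uses more than $Gmq$ colors. For each of them, $\|B^\top u\|\ge1/d^2>\theta$. The system is sound.

For large $k$ we have $12k^2\ln(q^3)\le G\le q^3$, so Lemma 6 applies. Furthermore,

$$1/\gamma_0=16k^3q^{22}\le16k^3(2k)^{374}\le k^{400},$$

and $d\le k^{400}$. Since $L^*_\gamma$ is nondecreasing in $\gamma$, the distribution $\mathcal D$ proves the theorem. ∎

### 3.4 Proofs of Corollary 2 and Theorem 4

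**Lemma 10** *Let $\mathcal D$ be $k$-opaque, and let $F$ be a shallow predictor of order $k$ and weight $\Lambda$. Then $|F|\le\Lambda$ and $|\mathbb E[yF(x)]|\le\Lambda2^{-k/2}$. In particular, $L_{\rm hinge}(F)\ge1-\Lambda2^{-k/2}$.*

**Proof** For a sum of units, use the triangle inequality. For a kernel predictor, put $K_0=\sup_xK(x,x)$. The reproducing property gives $|F|\le\|F\|_K\sqrt{K_0}$ and

$$|\mathbb E[yF(x)]|^2\le\|F\|_K^2\ \mathbb E[yy'K(x,x')],$$

where $(x',y')$ is an independent example. For fixed $x'$, the function $K(\cdot,x')/K_0$ is a unit of order one on the ball. The last expectation is therefore at most $K_02^{-k}$. Finally, $L_{\rm hinge}(F)\ge1-\mathbb E[yF(x)]$. ∎

The hinge loss plays no special role here. For any convex $\ell$, Jensen's inequality gives $\mathbb E\,\ell(yF(x))\ge\ell(\mathbb E[yF(x)])$, which is close to the loss of the zero predictor when $\Lambda2^{-k/2}$ is small.

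**Proof of Corollary 2** Given a formula, take $k=\max\{M,k_0\}$ and run the learner on the distribution of Theorem 1. Suppose its cost is $C=2^{o(k)}$. For large $k$, its output has weight at most $2^{k/4}$.

If the formula is satisfiable, then with probability $0.9$ the relevant loss of the output is at most $(1+k/8)/k+1/4\le0.4$. If it is unsatisfiable, that loss is always at least $0.49$. This follows from opacity in case (a) and from Lemma 10 in case (b).

By Hoeffding's inequality, $O(C^2)$ fresh examples distinguish these two possibilities with probability $0.9$. We have decided NAE-3SAT in randomized time $\mathrm{poly}(k,C)$, which proves both assertions. ∎

**Proof of Theorem 4** The mask system of Section 3.3 and the distribution $\mathcal D'$ of Lemma 6 give the first statement. For the second, take $s=k^A$, where $A$ is an integer with $A/(A+400)\ge1-\nu$, and take $0<c<1/(A+400)$. Then $s\ge\gamma^{-1+\nu}$, and $\gamma^{-c}\le k/8$ for large $k$. The test in the preceding proof applies. ∎

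### 3.5 Proof of Theorem 3

Here we replace Lemma 9 by the following almost-linear PCP.

**Theorem 11 (Moshkovitz and Raz, 2010)** *For some constant $\beta\in(0,1)$, satisfiability of formulas of length $n$ has a polynomial-time verifier with the following properties. It uses $\log n+O(\log^{1-\beta}n)$ random bits to select seven positions of a proof over an alphabet $\Sigma$, where $\log|\Sigma|=O(\log^{1-\beta}n)$. It has perfect completeness and soundness error $\delta=2^{-\Omega(\log^\beta n)}$.*

We may assume that $\beta\le1/2$ and that the seven positions are distinct. Let $k=\lfloor2^{c\log^\beta n}\rfloor$ and $G=k^3$, with $c>0$ small enough that $\frac12(4G)^{-7}>\delta$ for large $n$. By adding symbols that are always rejected, we may assume $|\Sigma|\ge G$. Let $N$ be the number of random strings and put $Q=|\Sigma|^7$.

Build a graph consisting of the edge $e_0$ followed by $N$ bundles of parallel edges in series. The bundle of a random string $\omega$ has one edge for each tuple of answers accepted on $\omega$. Define $\Pi$ and $\mu$ as before.

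Let $n_v$ be the number of random strings that query position $v$. Let $D_{v,a}$ select the edges that answer $a$ at $v$; there are at most $n_vQ$ of them. To draw $B$, choose $\omega$, one of its seven positions $v$, and $a\in\Sigma$, each uniformly, and set

$$B=\Pi D_{v,a}\big/\big\lceil\sqrt{n_vQ}\big\rceil.$$

Take $W=\lceil\sqrt{N+1}\rceil$, $\theta=1/(11Q^2)$ and $\rho=1/|\Sigma|$. If the formula is satisfiable, the unit flow along the answers of a correct proof shows that the system is complete.

Suppose the formula is unsatisfiable and $\langle u,\mu\rangle=1$. From each bundle choose an edge on which $|\Pi u|\ge1/Q$. Let $S_v$ be the nonempty set of answers given at $v$ by at least $n_v/(28|\Sigma|)$ chosen edges. If $a\in S_v$, then

$$\|B^\top u\|^2\ge\frac{n_v}{28|\Sigma|}\cdot\frac1{Q^2}\cdot\frac1{4n_vQ}\ge\frac1{112Q^4}>\theta^2.$$

So if soundness fails at $u$, then $\mathbb E_v|S_v|<G$.

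Fewer than $n_v/28$ chosen edges give an answer outside $S_v$ at $v$. Hence, for at least $3/4$ of the strings $\omega$, all seven answers of the chosen edge lie in their sets. By Markov's inequality, for at least $3/4$ of the strings the sizes of the seven sets sum to at most $28G$, and so their product is at most $(4G)^7$. A proof whose symbol at each $v$ is drawn independently and uniformly from $S_v$ is therefore accepted with probability at least $\frac12(4G)^{-7}>\delta$. This contradiction shows that the system is sound.

For large $n$, Lemma 6 applies and gives $1/\gamma_0\le n^{1/2+o(1)}$. Choose $\gamma\le\gamma_0$ with $1/\gamma=n^{1/2+o(1)}$. The dimension is $n^{1+o(1)}$. With $b=\beta/2$ we have $r\le k/8$ for large $n$, so the test of Section 3.4 applies, and it needs only $O(4^r)=\exp(n^{o(1)})$ examples. A learner as in Theorem 3 would decide satisfiability in time $\exp(n^{1-\nu/2+o(1)})$. By the sparsification lemma, this contradicts the randomized ETH. ∎

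## 4 Extension to other learning models

Birnbaum and Shalev-Shwartz also gave upper bounds for online learning and for malicious noise. Theorem 1 has consequences in both models. Throughout this section, $k=\gamma^{-1/400}$ and $d\le1/\gamma$.

### 4.1 Online learning

In round $i$ the learner chooses a predictor $F_i$, receives $(x_i,y_i)$, and pays the hinge loss.

**Corollary 12** *Suppose an online learner uses shallow predictors of order $k$. Suppose also that, for some horizon $m=m(\gamma)$, on every sequence and for every unit vector $w$, its expected average hinge loss is at most*

$$\Big(1+\frac k8\Big)\frac{|\{i\le m:y_i\langle w,x_i\rangle\le\gamma\}|}m+0.01.$$

*Then its total runtime and the weights of its predictors cannot all be $\mathrm{poly}(1/\gamma)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized ETH they cannot all be $2^{o(k)}$.*

**Proof** Run the learner on i.i.d. examples from Theorem 1, and return the predictor of a uniformly random round. For a satisfiable formula and large $k$, its expected hinge loss is at most $0.16$. By Markov's inequality, the loss is at most $0.4$ with probability at least $0.6$. For an unsatisfiable formula the loss is always at least $0.49$. Repeat a constant number of times and apply the test of Section 3.4. ∎

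### 4.2 PAC learning with malicious noise

In this model the clean distribution is separable with margin $\gamma$, and each example is replaced by an arbitrary one with probability $\eta$. Error is measured on the clean distribution. Long and Servedio [2011] tolerate $\eta=\Omega(\epsilon\gamma\sqrt{\log(1/\gamma)})$ in polynomial time.

**Corollary 13** *Consider a learner that returns a classifier depending on at most $k$ linear forms, and achieves clean error $1/4$ at noise rate $\eta=1/k$. Its runtime obeys the lower bounds of Corollary 2.*

**Proof** For a satisfiable formula, let the clean distribution be $\mathcal D$ conditioned on $y\langle w,x\rangle>\gamma\|w\|$. This event has probability at least $1-1/k$, so a malicious adversary can make the observed examples follow $\mathcal D$ exactly. The learner's error under $\mathcal D$ is then at most $1/4+1/k\le0.4$, and the test of Section 3.4 applies. ∎

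## 5 Summary and Open Problems

We have shown that learning the first layer does not let efficient convex-loss methods tolerate noise rate $\gamma^{1/400}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized ETH, the cost of one-hidden-layer methods stays exponential in a power of $1/\gamma$ over a polynomial range of approximation ratios. At constant ratio and polynomial weight, the optimal runtime exponent is 2.

Three questions remain. The hard ratio $\gamma^{-1/400}$ is far from the ratio $\gamma^{-1}$ of the hinge loss, and we do not know the true exponent. We also do not know whether the zero-one error of wide two-layer networks obeys the same lower bounds. Finally, our reduction hides the label from projections of $x$, but it need not hide it from $x$ itself. It leaves open whether deeper predictors can achieve a substantially better time-accuracy curve.

## Footnotes

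[1] Our distributions are built from rational data and Gaussian variables. A learner may request a coordinate to any precision, paying for the bits it reads, and the sampler answers by drawing random bits as needed. Estimating losses requires $F(x)$ only to within $0.01$. The reduction can evaluate halfspaces with rational coefficients itself, with negligible failure probability, because $\langle u,\tilde x\rangle$ is Gaussian with known rational mean and variance once the sampler's discrete choices are fixed.

## References

B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54, 1997.

S. Ben-David and H. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

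A. Bhattacharyya, S. Ghoshal, and R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. In *COLT*, 2018.

A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51, 2006.

G. Danezis, C. Fournet, J. Groth, and M. Kohlweiss. Square span programs with applications to succinct NIZK arguments. In *ASIACRYPT*, 2014.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39, 2009.

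S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. In *STOC*, 2021.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39, 2009.

R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14, 2007.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS*, 2011.

D. Moshkovitz and R. Raz. Sub-constant error probabilistically checkable proof of almost-linear size. *Computational Complexity*, 19, 2010.

OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory for attribution only; no proof here depends on it.

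S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
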